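\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title[Stochastic Kronecker sums]
{A Short Proof of the Spectral Bounds for Stochastic Kronecker Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lototsky's two-sided bounds for the spectral radius of
$\overline{A}\otimes A+\sum_k\overline{B}_k\otimes B_k$ and the spectral
abscissa of
$\overline{A}\otimes I+I\otimes A+\sum_k\overline{B}_k\otimes B_k$,
where $A,B_1,\ldots,B_m$ are complex square matrices of the same size,
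are given a short self-contained proof. The upper bounds come from
maximizing a quadratic form, and the lower bounds from the intermediate
value theorem.
\end{abstract}

\maketitle

\section{Introduction}

A sum of Kronecker products is a linear map on matrices written in
coordinates. Indeed, let $Y\otimes Z$ be the matrix with blocks $Y_{ij}Z$,
and let $\mathrm{vec}(X)$ be the vector that lists the columns of $X$ one
after another. Then, for $X,Y,Z\in\bC^{d\times d}$,
\begin{equation}
\label{vec}
\mathrm{vec}(YXZ)=(Z^{\top}\otimes Y)\,\mathrm{vec}(X);
\end{equation}
see \cite[Chapter 4]{HJ}.

Throughout, $\overline{X}$, $X^{\top}$, and $X^*$ are the conjugate, the
transpose, and the conjugate transpose of $X$, and $|\bx|$ is the Euclidean
length of a column vector $\bx\in\bC^d$. The {\tt spectral radius} $\rho$
of a matrix or a linear map is the largest modulus of an eigenvalue, and the
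{\tt spectral abscissa} $\alpha$ is the largest real part of an eigenvalue.
The extreme eigenvalues of a Hermitian matrix $H$ are
$$
\lmin(H)=\min_{|\bx|=1}\bx^*H\bx,\qquad
\lmax(H)=\max_{|\bx|=1}\bx^*H\bx;
$$
in particular, they are continuous functions of $H$. The notation
$P\succeq0$ means that $P$ is Hermitian and $\lmin(P)\geq0$.

The second moments of bi-linear stochastic systems are governed by the
matrices
\begin{align*}
D_{A,B}&=\overline{A}\otimes A+\sum_{k=1}^m\overline{B}_k\otimes B_k,\\
C_{A,B}&=\overline{A}\otimes I+I\otimes A
+\sum_{k=1}^m\overline{B}_k\otimes B_k.
\end{align*}
Spectra of such sums were studied by Feng, Lam, and Wei \cite{FLW}.
Lototsky named them the discrete-time and continuous-time
{\tt stochastic Kronecker sums} and proved the following result
\cite[Theorem 1.1]{Lot}.

\begin{theorem}
\label{th-main}
For arbitrary $A,B_1,\ldots,B_m\in\bC^{d\times d}$, put
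$$
N_{A,B}=A^*A+\sum_{k=1}^mB_k^*B_k,\qquad
M_{A,B}=A+A^*+\sum_{k=1}^mB_k^*B_k.
$$
Then
\begin{align}
\label{DT}
\lmin(N_{A,B})&\leq\rho(D_{A,B})\leq\lmax(N_{A,B}),\\
\label{CT}
\lmin(M_{A,B})&\leq\alpha(C_{A,B})\leq\lmax(M_{A,B}).
\end{align}
\end{theorem}

The proof in \cite{Lot} estimates the growth of $D_{A,B}^n$ and
$e^{tC_{A,B}}$ by means of random recursions and It\^{o} equations. The
theorem can also be deduced from the Perron--Frobenius theory for cones
\cite{EHK,SV}. In the case $M_{A,B}=0$, Zhang and Barthel
\cite[Section III]{ZB} gave an algebraic proof of the upper bound in
\eqref{CT}. The purpose of this note is to prove all four inequalities
directly, with no probability, no matrix powers or exponentials, and no
theorem of Perron--Frobenius type.

The proof works with two linear maps on $\bC^{d\times d}$:
$$
\cD(X)=A^*XA+\sum_{k=1}^mB_k^*XB_k,\qquad
\cC(X)=A^*X+XA+\sum_{k=1}^mB_k^*XB_k.
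$$
By \eqref{vec}, their matrices are $D_{A,B}^*$ and $C_{A,B}^*$. Thus
\begin{equation}
\label{dict}
\begin{aligned}
\rho(\cD)&=\rho(D_{A,B}), &\qquad \cD(I)&=N_{A,B},\\
\alpha(\cC)&=\alpha(C_{A,B}), &\qquad \cC(I)&=M_{A,B}.
\end{aligned}
\end{equation}

Two observations are needed. First, both $\cL=\cD$ and $\cL=\cC$ satisfy
\begin{gather}
\label{herm}
\cL(X^*)=\cL(X)^*,\\
\label{cross}
P\succeq0\ \text{ and }\ \bv^*P\bv=0
\quad\Longrightarrow\quad \bv^*\cL(P)\bv\geq0.
\end{gather}
Equality \eqref{herm} is immediate. In \eqref{cross}, the hypotheses force
$P\bv=0$, so that $\bv^*(A^*P+PA)\bv=0$; all other terms have the form
$\bx^*P\bx$ with $\bx=A\bv$ or $\bx=B_k\bv$. Property \eqref{cross} is the
{\tt cross-positivity} of Schneider and Vidyasagar \cite{SV}.

Second, for every eigenvalue $\lambda$ of a linear map $\cL$ on
$\bC^{d\times d}$, there are a matrix $X$ and a unit vector $\bv$ such that
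\begin{equation}
\label{norm}
\lambda=\bv^*\cL(X)\bv,\qquad \bv^*X\bv=1,\qquad
|\bx^*X\bx|\leq|\bx|^2\ \text{ for all }\bx\in\bC^d.
\end{equation}
To see this, take $X\neq0$ with $\cL(X)=\lambda X$, let $\bv$ maximize
$|\bv^*X\bv|$ on the unit sphere, and divide $X$ by the complex number
$\bv^*X\bv$. This number is not zero because a complex matrix is
determined by its quadratic form.

Section \ref{secDT} proves \eqref{DT}, and Section \ref{secCT} proves
\eqref{CT}. Section \ref{secEx}, which is not needed for the proof, compares
the argument with earlier ones and identifies the borrowed ideas.

\section{Discrete-Time Stochastic Kronecker Sum}
\label{secDT}

The following proposition gives the lower bound in both discrete and
continuous time.

\begin{proposition}
\label{prop-low}
A linear map $\cL$ on $\bC^{d\times d}$ satisfying \eqref{herm} and
\eqref{cross} has a real eigenvalue $\lambda\geq\lmin(\cL(I))$.
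\end{proposition}

\begin{proof}
Suppose not. As the spectrum is finite, there is a real number
$c<\lmin(\cL(I))$ such that $[c,+\infty)$ contains no eigenvalue of $\cL$.
The matrix $Q=\cL(I)-cI$ is positive definite. For $0\leq s\leq1$, the
linear equation
\begin{equation}
\label{path}
(1-s)X+s\big(cX-\cL(X)\big)=Q
\end{equation}
has a unique solution $X_s$: this is clear for $s=0$, and for $s>0$ the
number $c+(1-s)/s$ is not an eigenvalue. The solution is continuous in $s$
by Cramer's rule, and Hermitian by \eqref{herm} and uniqueness.

Now $X_0=Q$ and $X_1=-I$, so $\lmin(X_s)=0$ for some $s\in(0,1)$. For this
$s$, we have $X_s\succeq0$ and $X_s\bv=0$ for some $\bv\neq0$. Then
\eqref{path} and \eqref{cross} give a contradiction:
\[
0<\bv^*Q\bv=-s\,\bv^*\cL(X_s)\bv\leq0. \qedhere
\]
\end{proof}

\begin{theorem}
\label{th-DT}
Inequalities \eqref{DT} hold for all
$A,B_1,\ldots,B_m\in\bC^{d\times d}$.
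\end{theorem}

\begin{proof}
In view of \eqref{dict}, the lower bound follows from
Proposition \ref{prop-low} with $\cL=\cD$. For the upper bound, let
$\lambda$ be an eigenvalue of $\cD$, and take $X$ and $\bv$ as in
\eqref{norm}. Then
\begin{align*}
|\lambda|&=\Big|(A\bv)^*X(A\bv)+\sum_{k=1}^m(B_k\bv)^*X(B_k\bv)\Big|\\
&\leq|A\bv|^2+\sum_{k=1}^m|B_k\bv|^2
=\bv^*N_{A,B}\bv\leq\lmax(N_{A,B}). \qedhere
\end{align*}
\end{proof}

\section{Continuous-Time Stochastic Kronecker Sum}
\label{secCT}

Only the upper bound requires a further argument.

\begin{proposition}
\label{prop-up}
If a linear map $\cL$ on $\bC^{d\times d}$ satisfies \eqref{herm} and
\eqref{cross}, then $\alpha(\cL)\leq\lmax(\cL(I))$.
\end{proposition}

\begin{proof}
Let $\lambda$ be an eigenvalue of $\cL$, take $X$ and $\bv$ as in
\eqref{norm}, and put $P=I-\frac12(X+X^*)$. The form
$\bx^*P\bx=|\bx|^2-\Re(\bx^*X\bx)$ is non-negative and vanishes at $\bv$.
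By \eqref{cross} and \eqref{herm},
\[
0\leq\bv^*\cL(P)\bv=\bv^*\cL(I)\bv-\Re\lambda
\leq\lmax(\cL(I))-\Re\lambda. \qedhere
\]
\end{proof}

\begin{theorem}
\label{th-CT}
Inequalities \eqref{CT} hold for all
$A,B_1,\ldots,B_m\in\bC^{d\times d}$.
\end{theorem}

\begin{proof}
Apply Propositions \ref{prop-low} and \ref{prop-up} to $\cL=\cC$ and use
\eqref{dict}.
\end{proof}

This completes the proof of Theorem \ref{th-main}.

\section{An Example and Further Discussion}
\label{secEx}

The proof shows slightly more than was stated: $D_{A,B}$ has a
\emph{real} eigenvalue between the extreme eigenvalues of $N_{A,B}$, and the
same is true of $C_{A,B}$ and $M_{A,B}$. This fact and the two propositions
also follow from the theory in \cite{SV}, so the contribution of this note
is the proof and not the statements. There are three other approaches to
compare it with.

\smallskip\noindent{\em Growth rates.}
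The argument of \cite{Lot} can be freed of probability by using that
$\cD^n$ and $e^{t\cC}$, $t\geq 0$, preserve positive semi-definiteness. One
must then prove this for the exponential, for instance by the Lie--Trotter
formula as in \cite[Section II]{ZB}, integrate a differential inequality,
extend the estimates from $I$ to all matrices, and recover $\rho$ and
$\alpha$ from the growth of norms. None of these steps occurs above.

\smallskip\noindent{\em Positive eigenvectors.}
By the Perron--Frobenius theorems for positive and cross-positive maps
\cite{EHK,SV}, the numbers $\rho(D_{A,B})$ and $\alpha(C_{A,B})$ are
eigenvalues of $D_{A,B}$ and $C_{A,B}$, with eigenvectors $\mathrm{vec}(Y)$
and $\mathrm{vec}(Z)$, where $Y,Z\succeq0$ have trace one. Taking traces
gives $\rho(D_{A,B})=\mathrm{tr}(N_{A,B}Y)$ and
$\alpha(C_{A,B})=\mathrm{tr}(M_{A,B}Z)$, and the theorem follows. Here all
the work lies in the existence of $Y$ and $Z$, which is usually obtained
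from Brouwer's theorem, the Jordan form, or the singularities of the
resolvent, together with a limiting argument. The present proof never needs
a positive eigenvector.

Proposition \ref{prop-low} does borrow from this circle of ideas. The link
between the spectrum and positive definite solutions of equations such as
\eqref{path} is that of the generalized Lyapunov theorems \cite{Sch,DH}, and
following a solution until it meets the boundary of a cone is a classical
device for $M$-matrices and maximum principles. The argument is short because
the choice $Q=\cL(I)-cI$ makes the end of the path known in advance.

\smallskip\noindent{\em The dissipation inequality.}
The closest predecessor of Proposition \ref{prop-up} is
\cite[Section III]{ZB}, where a form of \eqref{cross} is also applied at an
extremal vector built from an eigenvector $X$ of $\cL=\cC$. There
$\cL(I)=0$, the vector is a leading eigenvector of $X^*X$, and the passage
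from $X$ to $X^*X$ requires Lindblad's inequality \cite{Lin}
\begin{equation}
\label{diss}
\cL(X^*X)-\cL(X^*)X-X^*\cL(X)\succeq0.
\end{equation}
In \eqref{norm}, the matrix $X$ is normalized by another standard quantity,
its numerical radius, and this makes \eqref{diss} unnecessary.

As an example, take $d=2$ and $\cL(X)=X^{\top}-X$. This map satisfies
\eqref{herm}, \eqref{cross}, and $\cL(I)=0$, so the two propositions give
$\alpha(\cL)=0$; the eigenvalues are in fact $0$ and $-2$. However, for
$X=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$
the left-hand side of \eqref{diss} equals
$\left(\begin{smallmatrix}0&1\\1&2\end{smallmatrix}\right)$,
which is indefinite. Thus \eqref{diss} is not implied by the properties used
in Proposition \ref{prop-up}.

\begin{thebibliography}{9}

\bibitem{DH}
T.~Damm and D.~Hinrichsen, \emph{Newton's method for a rational matrix
equation occurring in stochastic control}, Linear Algebra Appl.
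\textbf{332--334} (2001), 81--109.

\bibitem{EHK}
D.~E. Evans and R.~H{\o}egh-Krohn, \emph{Spectral properties of positive
maps on $C^*$-algebras}, J. London Math. Soc. (2) \textbf{17} (1978),
345--355.

\bibitem{FLW}
J.~Feng, J.~Lam, and Y.~Wei, \emph{Spectral properties of sums of certain
Kronecker products}, Linear Algebra Appl. \textbf{431} (2009), 1691--1701.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Topics in matrix analysis}, Cambridge
University Press, Cambridge, 1994.

\bibitem{Lin}
G.~Lindblad, \emph{On the generators of quantum dynamical semigroups},
Comm. Math. Phys. \textbf{48} (1976), 119--130.

\bibitem{Lot}
S.~V. Lototsky, \emph{Simple spectral bounds for sums of certain Kronecker
products}, Linear Algebra Appl. \textbf{469} (2015), 114--129. Citations and
comparisons in the text refer to the preprint, arXiv:1404.4361.

\bibitem{Sch}
H.~Schneider, \emph{Positive operators and an inertia theorem}, Numer. Math.
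\textbf{7} (1965), 11--17.

\bibitem{SV}
H.~Schneider and M.~Vidyasagar, \emph{Cross-positive matrices}, SIAM J.
Numer. Anal. \textbf{7} (1970), 508--519.

\bibitem{ZB}
Y.~Zhang and T.~Barthel, \emph{A direct algebraic proof for the
non-positivity of Liouvillian spectral values and controlling the
dissipative gap of unital systems}, arXiv:2504.02256 (2025, revised 2026).

\end{thebibliography}

\end{document}
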